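# A Short Proof of the Restricted Isometry Property for Chaotic Sensing Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yu, Barbot, Zheng and Sun proposed filling an $M\times N$ sensing matrix with samples of one orbit of the Logistic map. They derived its Restricted Isometry Property (RIP) by treating the samples as approximately independent. This letter gives an exact, self-contained proof that uses no independence: a sign symmetry and an induction on the columns give concentration, and the usual covering argument finishes. For an initial state drawn from the invariant distribution and any fixed sampling distance, RIP of order $s$ with constant $\delta$ holds with probability at least $1-2e^{-\delta^2M/C}$ once $M\ge C\delta^{-2}s\log(9eN/s)$. Here $C=256$ for sampling distances at least 2, and $C=768$ for distance 1.**

***Index Terms*—Compressive Sensing, Logistic Map, Restricted Isometry Property.**

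## I. INTRODUCTION

Compressive Sensing recovers a vector $\mathbf v\in\mathbb R^N$ with few nonzero entries from $M<N$ linear measurements $\Phi\mathbf v$. The standard condition on $\Phi$ is due to Candès and Tao [5]. Below, $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices.

**Definition 1.1:** A matrix $\Phi\in\mathbb R^{M\times N}$ has RIP of order $s$ with constant $\delta\in(0,1)$ if

$$(1-\delta)\|\mathbf v\|^2\le\|\Phi\mathbf v\|^2\le(1+\delta)\|\mathbf v\|^2 \tag{1}$$

whenever $\mathbf v$ has at most $s$ nonzero entries.

Normalized matrices with independent Gaussian or Bernoulli entries have this property with overwhelming probability for $s\le O(M/\log(N/s))$ [4]. Yu, Barbot, Zheng and Sun [11, Theorem 3.1] stated the same for a matrix sampled from a Logistic orbit at distance $d=15$. They factorize the mixed moments of two samples, import Achlioptas' estimates for independent entries [1], and bound the two tails separately. Their estimates are explicitly approximate at finite $d$, where each sample is still a polynomial in the preceding one. Other chaotic generators were studied experimentally by Kafedziski and Stojanovski [7].

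General tools for dependent entries also exist. The closest to the present setting is Karagulyan's comparison of bounded multiplicative systems, including lacunary cosines, with independent signs [8]. A proof along that route needs the comparison theorem, a treatment of the squared entries, and a concentration bound for quadratic forms in signs. Banerjee et al. [3] obtain RIP under a conditional independence hypothesis, using decoupling and generic chaining.

The contribution of this letter is a direct proof of the theorem of [11], with the same matrix, sparsity range and exponential form of the probability bound. The Logistic recurrence makes the square of an entry affine in the next state of the orbit. As a result, a column can be deleted from the exponential moment of $\|\Phi\mathbf u\|^2$ at the price of an explicit factor and a small change of the parameter. This one step, valid for both signs of the parameter, replaces the moment computations, the estimates of [1] and the separate lower tail. No comparison with an independent matrix is made. We know of no earlier exact proof for this matrix at a fixed sampling distance.

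Section II establishes the one property of the orbit that is needed. Section III proves the theorem for every $d\ge2$. Section IV adds the case $d=1$ and discusses the initial state, and Section V concludes.

## II. CHAOTIC SEQUENCE AND ITS SYMMETRY

### A. Distribution

The substitution $x_n=1-2z_n$ turns the Logistic map $z_{n+1}=4z_n(1-z_n)$ into

$$x_{n+1}=2x_n^2-1, \tag{2}$$

whose orbits in $[-1,1]$ are

$$x_n=\cos(2\pi 2^n\theta),\qquad n\ge0. \tag{3}$$

As in the expectations computed in [11], $\theta$ is uniform on $[0,1]$, so that $x_0$ has the invariant density $\pi^{-1}(1-x^2)^{-1/2}$. This is the only source of randomness.

### B. Sign symmetry

The future of the orbit does not reveal the sign of the present state. This gives the following form of the Azuma–Hoeffding estimate [2]. Reading an orbit backwards in this way is a classical device, associated with Gordin [6].

**Lemma 2.1:** If $A,B_0,\dots,B_{m-1}$ are real polynomials in $x_m$, then

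$$E\exp\Big(A+\sum_{n<m}B_nx_n\Big)\le E\exp\Big(A+\frac12\sum_{n<m}B_n^2\Big). \tag{4}$$

*Proof:* We replace $B_nx_n$ by $B_n^2/2$ in the order $n=0,1,\dots,m-1$. At step $n$ the exponent is $R+B_nx_n$, where $R$ and $B_n$ depend only on $x_{n+1},\dots,x_m$. The shift $\theta\mapsto\theta+2^{-n-1}\pmod 1$ preserves the uniform distribution, reverses the sign of $x_n$, and fixes all later states. Hence

$$E\,e^{R+B_nx_n}=E\big[e^R\cosh(B_nx_n)\big]\le E\,e^{R+B_n^2/2},$$

because $\cosh y\le e^{y^2/2}$ and $|x_n|\le1$. ∎

## III. CHAOTIC SENSING MATRIX

Fix integers $n_0\ge0$ and $d\ge1$, and sample the orbit at the times $n_k=n_0+kd$. The matrix of [11] takes these samples column by column:

$$\Phi=\sqrt{\frac2M}\begin{pmatrix}x_{n_0}&x_{n_M}&\cdots&x_{n_{M(N-1)}}\\ \vdots&\vdots&&\vdots\\ x_{n_{M-1}}&x_{n_{2M-1}}&\cdots&x_{n_{MN-1}}\end{pmatrix}. \tag{5}$$

**Theorem 3.1:** Let $\theta$ be uniform on $[0,1]$, and let $d\ge2$, $\delta\in(0,1)$ and $1\le s\le N$. If

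$$M\ge256\,\delta^{-2}s\log(9eN/s), \tag{6}$$

then the matrix (5) has RIP of order $s$ with constant $\delta$ with probability at least $1-2e^{-\delta^2M/256}$.

**Remark 3.2:** For $s\le N/2$ we have $9e<2^5\le(N/s)^5$, so (6) follows from

$$s\le\frac{\delta^2}{1536}\cdot\frac{M}{\log(N/s)}.$$

This is the condition $s\le O(M/\log(N/s))$ of [11], where $s\ll N$ is assumed.

The proof rests on one estimate. It does not require equally spaced samples.

**Lemma 3.3:** Define $\Phi$ by (5) from any nonnegative integer times with $n_{k+1}\ge n_k+2$. Let $\mathbf u\in\mathbb R^N$, $t\in\mathbb R$ and $\tau=t\|\mathbf u\|^2$. If $|\tau|\le1/8$, then

$$E\exp\big(tM\|\Phi\mathbf u\|^2\big)\le\exp\big(M(\tau+8\tau^2)\big). \tag{7}$$

*Proof:* We use induction on $N$. Both sides equal 1 when $\mathbf u=0$, which includes the case $N=0$. Otherwise rescale $\mathbf u$ and $t$ so that $\|\mathbf u\|=1$ and $t=\tau$.

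Write $\mathbf u=(a,\mathbf u')$ and $p=a^2\in[0,1]$. Let $\Phi'$ be $\Phi$ without its first column, and put $\mathbf w=\sqrt M\,\Phi'\mathbf u'$. By (2),

$$\begin{aligned}M\|\Phi\mathbf u\|^2&=\sum_{i=0}^{M-1}\big(w_i+\sqrt2\,a\,x_{n_i}\big)^2\\&=\|\mathbf w\|^2+Mp+\sum_{i=0}^{M-1}\big(2\sqrt2\,a\,w_i\,x_{n_i}+p\,x_{n_i+1}\big).\end{aligned}$$

The $2M$ times $n_i$ and $n_i+1$ in this sum are distinct and smaller than $m=n_{M-1}+2$. All times occurring in $\Phi'$ are at least $m$, so each $w_i$ is a polynomial in $x_m$. Multiplying by $t$ and applying Lemma 2.1 gives

$$E\,e^{tM\|\Phi\mathbf u\|^2}\le e^{M(pt+p^2t^2/2)}\;E\,e^{(t+4pt^2)M\|\Phi'\mathbf u'\|^2}. \tag{8}$$

The last expectation has the form (7), with one column fewer and with parameter $\tau'=(t+4pt^2)(1-p)$. Since $|t|\le1/8$,

$$|\tau'|\le|t|(1+p/2)(1-p)\le|t|(1-p/2).$$

Thus the induction hypothesis applies, and $\tau'^2\le t^2(1-p/2)$. The logarithm of the right side of (8), divided by $M$, is therefore at most

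$$\Big(pt+\frac{p^2t^2}2+\tau'\Big)+8\tau'^2\le\big(t+4pt^2\big)+\big(8t^2-4pt^2\big)=t+8t^2.\qquad∎$$

*Proof of Theorem 3.1:* We pass from concentration to RIP as Baraniuk et al. do [4], using the form of the covering argument in [10].

1) **Johnson–Lindenstrauss property:** For a unit vector $\mathbf u$, Markov's inequality and (7) with $t=\pm\delta/32$ give

$$\Pr\Big[\big|\|\Phi\mathbf u\|^2-1\big|>\delta/2\Big]\le2e^{M(8t^2-|t|\delta/2)}=2e^{-\delta^2M/128}. \tag{9}$$

2) **RIP:** For each set $T$ of $s$ coordinates, fix a maximal family $\mathcal N_T$ of unit vectors supported in $T$ with mutual distances greater than $1/4$. Every unit vector supported in $T$ is within $1/4$ of this family. The balls of radius $1/8$ in $\mathbb R^T$ around its points are disjoint and lie in a ball of radius $9/8$, so $|\mathcal N_T|\le9^s$.

The families together contain at most $\binom Ns9^s\le(9eN/s)^s$ vectors. By (9) and (6), all of them satisfy $|\|\Phi\mathbf u\|^2-1|\le\delta/2$ outside an event of probability at most

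$$2(9eN/s)^se^{-\delta^2M/128}\le2e^{-\delta^2M/256}.$$

Outside that event, fix $T$ and put $G=\Phi_T^{\top}\Phi_T-I$, where $\Phi_T$ consists of the columns in $T$. As $G$ is symmetric, some unit $\mathbf v\in\mathbb R^T$ has $|\mathbf v^\top G\mathbf v|=\|G\|$. For $\mathbf u\in\mathcal N_T$ within $1/4$ of $\mathbf v$,

$$\|G\|\le|\mathbf u^\top G\mathbf u|+|(\mathbf v-\mathbf u)^\top G(\mathbf v+\mathbf u)|\le\frac\delta2+\frac{\|G\|}2.$$

Hence $\|G\|\le\delta$ for every $T$, which is (1). ∎

## IV. SAMPLING DISTANCE AND INITIAL STATE

Numerical comparisons with other sensing matrices can be found in [11]. Here we examine the two parameters chosen in those experiments.

Theorem 3.1 gives the same guarantee for $d=2$ as for $d=15$. At the cost of a factor 3, no state needs to be discarded.

**Corollary 4.1:** Theorem 3.1 holds for $d=1$ if 256 is replaced by 768 in both places.

*Proof:* The hypothesis forces $M\ge2$. Divide the row indices $0,\dots,M-1$ into three classes: $I_1=\{0\}$, the odd indices $I_2$, and the positive even indices $I_3$. Within each class, the sampling times increase by at least 2 when read column by column. For a unit vector $\mathbf u$, put

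$$Z_r=\sum_{i\in I_r}\big(M(\Phi\mathbf u)_i^2-1\big).$$

Lemma 3.3, applied to the renormalized submatrix with rows in $I_r$, gives $E\,e^{3tZ_r}\le e^{72|I_r|t^2}$ for $|t|\le1/24$. This is also true for an empty class. By Hölder's inequality,

$$E\,e^{tM(\|\Phi\mathbf u\|^2-1)}\le\prod_{r=1}^3\big(E\,e^{3tZ_r}\big)^{1/3}\le e^{24Mt^2}.$$

Taking $t=\pm\delta/96$ bounds the probability in (9) by $2e^{-\delta^2M/384}$. The covering argument is unchanged. ∎

**Remark 4.2:** The invariant density of $z_0$ is $1/(\pi\sqrt{z(1-z)})\ge2/\pi$. If $z_0$ is instead uniform on $[0,1]$, the bounds on the failure probability therefore grow by a factor of at most $\pi/2$. Some initial states must fail: $z_0=0$ gives a matrix of rank one. As in [11], the analysis concerns exact orbits and does not cover rounding errors.

## V. CONCLUSION

For a random initial state with the invariant distribution, the Logistic sensing matrix has RIP with overwhelming probability from $O(\delta^{-2}s\log(eN/s))$ measurements, at every sampling distance. The proof uses only two facts about the dynamics on $[-1,1]$: the sign of a state can be reversed without changing its future, and the square of a state is affine in the next one. Together they give the recursion (8), which controls both tails.

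## REFERENCES

[1] D. Achlioptas. Database-friendly random projections. In *Proc. 20th ACM Symposium on Principles of Database Systems*, pages 274–281, 2001.

[2] K. Azuma. Weighted sums of certain dependent random variables. *Tohoku Math. J.*, 19:357–367, 1967.

[3] A. Banerjee, Q. Gu, V. Sivakumar, and Z. S. Wu. Random quadratic forms with dependence: Applications to restricted isometry and beyond. arXiv:1910.04930, 2019.

[4] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 28(3):253–263, 2008.

[5] E. J. Candès and T. Tao. Decoding by linear programming. *IEEE Trans. Inform. Theory*, 51(12):4203–4215, 2005.

[6] M. I. Gordin. The central limit theorem for stationary processes. *Soviet Math. Dokl.*, 10:1174–1176, 1969.

[7] V. Kafedziski and T. Stojanovski. Compressive sampling with chaotic dynamical systems. In *Proc. 19th Telecommunications Forum (TELFOR)*, 2011. arXiv:1201.0362.

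[8] G. A. Karagulyan. Sharp inequalities involving multiplicative chaos sums. arXiv:2212.05431, 2022.

[9] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22(4):1679–1706, 1994. (An earlier use of the idea, also behind Lemma 3.3, of bounding exponential moments of a norm one increment at a time.)

[10] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*, pages 210–268. Cambridge University Press, 2012.

[11] L. Yu, J.-P. Barbot, G. Zheng, and H. Sun. Compressive sensing with chaotic sequence. *IEEE Signal Processing Letters*, 17(8):731–734, 2010.
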